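# EXACT RECOVERY BELOW FOURIER SPARSITY: DETERMINISTIC FOR TREES, RANDOMIZED FOR SMALL INTEGER FORESTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Decision trees are a standard application of exact Fourier-sparse recovery over $\mathbb F_2^n$. A tree of depth $d$ has at most $2^d$ leaves but can have $4^{d-1}$ nonzero Fourier coefficients, so even optimal sparse recovery spends about $4^d$ queries on it. The best published deterministic polynomial-time algorithm spends $2^{5.83d}+2^{2d+o(d)}\log n$.

For every fixed $\varepsilon>0$, we give a deterministic adaptive algorithm that exactly recovers a Boolean decision tree of depth $d$ from $O(2^{(1+\varepsilon)d}\log n)$ queries. Its running time is polynomial in $n$ and $2^d$, with a degree that depends on $\varepsilon$. For $n\ge 2d$, even randomized algorithms need $\Omega(2^d\log n)$ queries.

With randomness, we also go below Fourier sparsity for two larger classes. A sum of $t$ trees with integer leaves in $[-M,M]$ is recovered in polynomial time from $O(t^2M2^{(3/2+\varepsilon)d}+t2^d\log n)$ queries, which beats sparse recovery when $tM\le 2^{(1/2-2\varepsilon)d}$. A Boolean parity decision tree is recovered in time $2^{O(d^2)}\mathrm{poly}(n)$ from $O(nd^32^d)$ queries, which is optimal up to the factor $d^3$ for $n\ge2d$. All three algorithms output the Fourier expansion.

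## 1 INTRODUCTION

Anonymous (2027) recovers a $k$-Fourier-sparse function on $\mathbb F_2^n$ from $O(nk)$ queries, and names decision trees as a first application. We ask whether sparse recovery is the best way to recover trees, and show that it is far from it. Our main result (Theorem 1) needs only about the square root of the worst-case sparsity, and uses no randomness.

**Sparsity of Decision Trees:** Anonymous (2027) states that a tree of depth $d$ has sparsity at most $2^d$. That bound holds for a single leaf, and the correct bound for a tree is $4^d$. For example, let $d-1$ address bits select one of $2^{d-1}$ further variables. The resulting function has at least $4^{d-1}$ nonzero coefficients.

**Lower Bounds:** Counting forces far fewer queries. If each address selects an arbitrary one of the other $n-d+1$ variables, we get $(n-d+1)^{2^{d-1}}$ distinct functions. So for $n\ge2d$, every algorithm with success probability $2/3$ needs $\Omega(2^d\log n)$ queries. In a *parity decision tree*, nodes may query parities of the variables, and the same construction gives $\Omega(n2^d)$.

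Our main theorem shows that counting gives the right exponent.

**Theorem 1.** *For every fixed $\varepsilon>0$ there is a deterministic adaptive algorithm with the following guarantee. Given $d$ and query access to a function $f:\mathbb F_2^n\to\{0,1\}$ computed by a decision tree of depth at most $d$, it outputs $\hat f$ exactly, using $O_\varepsilon(2^{(1+\varepsilon)d}\log n)$ queries and $2^{O_\varepsilon(d)}\mathrm{poly}(n)$ time.*

The next result concerns ensembles. The oracle reveals only the sum of the trees, such as the vote count of a random forest, and arbitrary cancellation between trees is allowed.

**Theorem 2.** *Fix $\varepsilon>0$. Let $f$ be a sum of $t$ decision trees of depth at most $d$ with integer leaves in $[-M,M]$, where $t,d,M\ge1$ are known. A randomized algorithm with two rounds of queries outputs $\hat f$ exactly with probability at least $2/3$. It uses $O_\varepsilon(t^2M2^{(3/2+\varepsilon)d})+O(t2^d\log n)$ queries and $2^{O_\varepsilon(d)}\mathrm{poly}(n,t,M)$ time.*

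The last result allows frequencies of any degree. It is nearly optimal in queries, but its time is only quasi-polynomial in $2^d$.

**Theorem 3.** *Given $d$ and query access to a Boolean parity decision tree $f$ of depth at most $d$, a randomized adaptive algorithm outputs $\hat f$ exactly with probability at least $2/3$, using $O(nd^32^d)$ queries and $2^{O(d^2)}\mathrm{poly}(n)$ time.*

**Comparison with Bshouty and Haddad-Zaknoon.** Polynomial-time exact learning of shallow trees goes back to Kushilevitz & Mansour (1993), and was improved by Feldman (2007). The best bounds we know of are those of Bshouty & Haddad-Zaknoon (2019). They use $\tilde O(4^d)+2^d\log n$ queries with randomness and $2^{5.83d}+2^{2d+o(d)}\log n$ without, and they point to the $4^d$ barrier as an open problem. Theorem 1 brings both exponents, $2$ and $5.83$, down to $1+\varepsilon$.

**Comparison with sparse recovery.** For forests and parity trees, the natural benchmark is Fourier-sparse recovery (Amrollahi et al., 2019; Anonymous, 2027). Erginbas et al. (2026) work in the monomial basis instead. They need a non-cancellation assumption and pay for each monomial, of which a tree can have about $3^d$. The table lists query bounds.

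| Class | Earlier methods | This work |
|---|---|---|
| Trees, deterministic | $2^{5.83d}+2^{2d+o(d)}\log n$ | $2^{(1+\varepsilon)d}\log n$ |
| Integer forests, randomized | $\tilde O(t4^d)+t2^d\log n$ | $t^2M2^{(3/2+\varepsilon)d}+t2^d\log n$ |
| Parity trees, randomized | $n4^d$ | $nd^32^d$ (time $2^{O(d^2)}\mathrm{poly}(n)$) |

Like Anonymous (2027), we restrict $f$ to cosets of low-dimensional subspaces. That algorithm reads each coset in full. We use the fact that a tree restricted to a suitable coset is still a tree, and *learn* the restriction from a small part of the coset. This requires two new ingredients. The first is a deterministic learner for trees in $O(d)$ dimensions that makes $2^d\mathrm{poly}(d)$ queries. The second is a proof that about $2^{\varepsilon d}$ tree-preserving cosets of dimension $O_\varepsilon(d)$ determine $f$, although they hash its spectrum poorly.

**Organization.** Section 2 collects notation and tools. Section 3 gives the low-dimensional learner and proves Theorem 3. Section 4 gives the reduction to low dimension and the learner for forests. Appendix A sharpens the dependence on $n$, completing Theorems 1 and 2. Appendix B discusses limitations.

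## 2 BACKGROUND

We assume $n\ge2$ and $d\ge1$, and identify subsets of $[n]$ with vectors in $\mathbb F_2^n$. We write $f=\sum_\alpha\hat f(\alpha)\chi_\alpha$, where $\chi_\alpha(x)=(-1)^{\langle\alpha,x\rangle}$. The fraction of points where $f\ne g$ is $\mathrm{dist}(f,g)$.

**Monomials and derivatives.** Every $f$ is also a unique real combination of the monomials $x^\alpha=\prod_{i\in\alpha}x_i$, with $x_i\in\{0,1\}$. Let $\Delta(f)$ be the family of all subsets of members of $\mathrm{supp}(\hat f)$. It contains every monomial of $f$. Define
$$D_Sf(a)=\sum_{X\subseteq S}(-1)^{|S\setminus X|}f(a+X).$$
Möbius inversion and a calculation on characters give
$$f(a+X)=\sum_{S\subseteq X}D_Sf(a),\qquad D_Sf=(-2)^{|S|}\sum_{\alpha\supseteq S}\hat f(\alpha)\chi_\alpha.\tag{1}$$
So $D_Sf\not\equiv0$ exactly when $S\in\Delta(f)$. Also, $D_XD_Sf$ is a nonzero constant times $D_{X\cup S}f$.

A sum of $t$ trees of depth $d$ has degree at most $d$, fewer than $t2^d$ relevant variables, and $|\Delta(f)|\le t4^d$. If its leaves are integers, its Fourier coefficients are multiples of $2^{-d}$. A Boolean parity tree of depth $d$ has sparsity at most $4^d$ and $\mathbb F_2$-degree at most $d$. All of this follows by expanding the indicators of the leaves.

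**Sign decoding.** For a linear map $G:\mathbb F_2^q\to\mathbb F_2^n$, the function $z\mapsto f(a+Gz)$ has coefficient $\sum_{\alpha:\,G^\top\alpha=\gamma}\hat f(\alpha)\chi_\alpha(a)$ at $\gamma$. Suppose $G^\top$ is injective on $\mathrm{supp}(\hat f)$. Then each nonzero coefficient for $a=0$ is a single $\hat f(\alpha)$, and it changes sign for $a=e_i$ exactly when $\alpha_i=1$. So these $n+1$ restrictions determine $\hat f$. This is Algorithm 1 of Anonymous (2027).

We use three known results.

* **(F1)** (Anonymous, 2027, Theorem 1.) A $k$-Fourier-sparse function on $\mathbb F_2^\ell$ can be recovered in polynomial time, with probability $2/3$, from $O(\ell k)$ non-adaptive queries.
* **(F2)** (BCH codes; MacWilliams & Sloane, 1977.) There is an explicit binary matrix $C$ with $n$ columns and $O(d\log n)$ rows such that any $\alpha$ with $|\alpha|\le d$ can be computed from $C\alpha$ in polynomial time.
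* **(F3)** (Naor & Naor, 1993.) There is an explicit multiset in $\{0,1\}^m$ of size $\mathrm{poly}(j,\log m,1/\delta)$ on which any $j'\le j$ coordinates take any given value with probability $2^{-j'}\pm\delta$.

**Lemma 1.** *A function $g$ of at most $n$ variables, degree at most $d$ and sparsity at most $k$ can be recovered non-adaptively in polynomial time in either of two ways:*

*(a) deterministically, from $(kd\log n)^{O(1)}$ queries;*

*(b) with failure probability $\eta$, from $O(kd\log n\log(1/\eta))$ queries.*

*Proof.* By (F2), it suffices to recover $g'(z)=g(C^\top z)$. This function has $\ell=O(d\log n)$ variables and has coefficient $\hat g(\alpha)$ at $C\alpha$. For (b), repeat (F1) and take the majority output.

For (a), take a binary field of size between $\ell k^2$ and $2\ell k^2$. For each field element $\theta$, consider the $\mathbb F_2$-linear map $E_\theta(\beta)=\sum_j\beta_j\theta^{j-1}$. Two distinct vectors collide for fewer than $\ell$ values of $\theta$, so some $E_\theta$ is injective on $\mathrm{supp}(\widehat{g'})$. Make the sign-decoding queries with $G=E_\theta^\top$ for every $\theta$. The restriction at $a=0$ has at most $|\mathrm{supp}(\widehat{g'})|$ nonzero coefficients, with equality exactly when $E_\theta$ is injective. Decode with a $\theta$ that maximizes this number. □

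We will also run these procedures on functions that violate the sparsity bound. We then enforce the time limit, and replace the output by $0$ unless it has degree at most $d$ and sparsity at most $k$.

## 3 A WARM-UP ALGORITHM

We first work in a dimension $q$ small enough that time $2^{O(q)}$ is affordable. Let $Q$ be a set of nonzero linear forms on $\mathbb F_2^q$. A *$Q$-tree* is a decision tree whose nodes query forms in $Q$. We may assume that the forms on each path are linearly independent. A node at depth $j$ then corresponds to an affine subspace of codimension $j$, which we call a *cell*.

**Proposition 1.** *Algorithm 1 deterministically computes the truth table of a Boolean $Q$-tree $g$ of depth at most $d$ from $O(d^22^d\log(|Q|+3))$ queries. Its time is polynomial in $2^q$, $2^d$ and the number of cells of codimension at most $d$.*

**Describing a tree relative to an approximation.** Fix any $h:\mathbb F_2^q\to\{0,1\}$. For a cell $A$ of codimension $j\le d$, let $h_A$ be a Boolean $Q$-tree of depth at most $d-j$ that is closest to $h$ on $A$. All the $h_A$ can be computed bottom-up, by comparing the two constants with the best split, as in Mehta & Raghavan (2002).

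A *patch* of $h$ is a $Q$-tree of depth at most $d$ with leaves labelled $0$, $1$ or $\star$. On a leaf $A$ labelled $\star$, the patch computes $h_A$. We write $|P|$ for the number of nodes of a patch $P$.

The next lemma bounds the number of trees near $h$. It plays the role that the list-size bound of Haviv & Regev (2015) plays for sparse functions.

**Lemma 2.** *If $\mathrm{dist}(g,h)\le\delta$, then some patch of $h$ with at most $1+4(d+1)\delta2^d$ nodes computes $g$. If $\delta<2^{-d-1}$, then $g=h_{\mathbb F_2^q}$.*

*Proof.* Call a node $A$ of the tree for $g$ *heavy* if $\{y\in A:g(y)\ne h(y)\}$ has measure at least $2^{-d-1}$ in $\mathbb F_2^q$, and *light* otherwise. Ancestors of heavy nodes are heavy. Nodes at one depth are disjoint, so there are at most $(d+1)\delta2^{d+1}$ heavy nodes.

Let $A$ be light, of codimension $j$. Within $A$, the distance from $g$ to $h$ is less than $2^{j-d-1}$. The subtree at $A$ is a candidate for $h_A$, so the same bound holds for the distance from $h_A$ to $h$. Thus $g\oplus h_A$ is nonzero on less than a $2^{j-d}$ fraction of $A$. It has $\mathbb F_2$-degree at most $d-j$, so it vanishes on $A$, by the minimum distance of Reed–Muller codes.

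Now replace each topmost light node by a leaf labelled $\star$. The result computes $g$, and all its internal nodes are heavy, which gives the size bound. If $\delta<2^{-d-1}$, the root is light. □

Give a patch the prior weight $\pi(P)=(|Q|+3)^{-|P|}$. This is the probability of generating $P$ when each node independently picks a uniform symbol from $Q\cup\{0,1,\star\}$. Hence $\sum_P\pi(P)\le1$.

**Choosing the queries.** We run weighted majority (Littlestone & Warmuth, 1994) over patches, with one change: a patch *gains* weight for being far from the current vote. The total weight then serves as a pessimistic estimator (Raghavan, 1988). Keeping it bounded forces the votes to be close to $g$ on average.

> **Algorithm 1: Recovery in Low Dimension**
>
> **Input:** query access to a Boolean $Q$-tree $g$ of depth at most $d$.
>
> Set $h\leftarrow0$ and $N\leftarrow\lceil160\,d\,2^d\ln(|Q|+3)\rceil$. Repeat the following phase $d+2$ times.
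>
> 1. Set $w(P)\leftarrow\pi(P)$ for every patch $P$ of $h$.
> 2. For $s=1,\dots,N$:
>    * For all $y$, let $v_s(y)$ be the $w$-weighted majority of the values $P(y)$.
>    * Multiply each $w(P)$ by $(1+2^{-q-1})^{2^q\,\mathrm{dist}(P,v_s)}$.
>    * Query a point $y$ that minimizes $\sum_{P:\,P(y)=v_s(y)}w(P)$.
>    * Set $w(P)\leftarrow0$ for all $P$ with $P(y)\ne g(y)$.
> 3. Replace $h$ by the pointwise majority of $v_1,\dots,v_N$.
>
> **Return** $h_{\mathbb F_2^q}$.

*Proof of Proposition 1.* We first show that a step never increases the total weight. Let $w$ denote the weights at the start of step $s$, and put $\delta_P=\mathrm{dist}(P,v_s)$. The multiplier of $P$ lies between $e^{\delta_P/4}$ and $e^{\delta_P/2}$.

Suppose the answer equals $v_s(y)$. The new total is the minimized sum, which is at most its average over $y$. That average is at most
$$\sum_Pw(P)\,e^{\delta_P/2}(1-\delta_P)\le\sum_Pw(P).$$
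Suppose instead that the answer differs from $v_s(y)$. The surviving patches held at most half of the weight, and each grew by a factor of at most $e^{1/2}<2$. So in both cases the total stays at most $1$.

Now suppose a phase starts with $\mathrm{dist}(g,h)\le\delta$, where $\delta\ge2^{-d-1}$. By Lemma 2, some patch $P^*$ with $|P^*|\le10d\delta2^d$ computes $g$. It is never eliminated, so
$$\pi(P^*)\exp\Big(\tfrac14\sum_s\mathrm{dist}(g,v_s)\Big)\le1.$$
Therefore $\sum_s\mathrm{dist}(g,v_s)\le40d\delta2^d\ln(|Q|+3)\le N\delta/4$. Wherever the pointwise majority is wrong, at least half of the votes are wrong. So the new $h$ is within distance $\delta/2$ of $g$. We start from $\delta=1$ and end with $\delta=2^{-d-2}$, and Lemma 2 shows that the output is $g$.

It remains to compute the sums over patches. We use the standard recursion for tree priors (see Helmbold & Schapire, 1997). Disagreements with $v_s$ add up over the leaves of $P$, and each query constrains one leaf. So $w(P)$ always equals $\pi(P)$ times a product of leaf weights $\omega(A,b)$, one for each leaf $A$ with label $b$. The total weight is $Z(\mathbb F_2^q)$, where
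$$Z(A)=\frac1{|Q|+3}\Big(\sum_{b\in\{0,1,\star\}}\omega(A,b)+\sum_{\gamma}Z(A\cap\{\gamma=0\})\,Z(A\cap\{\gamma=1\})\Big).$$
The second sum is over the forms in $Q$ that are nonconstant on $A$, and is omitted at codimension $d$. To impose a value for $P(y)$, set the conflicting leaf weights to zero. All numbers are rationals with $\mathrm{poly}(2^q,2^d)$ bits. □

*Proof of Theorem 3.* Let $q=4d+4$, and choose a linear map $G:\mathbb F_2^q\to\mathbb F_2^n$ uniformly. Two frequencies collide under $G^\top$ with probability $2^{-q}$. So $G^\top$ is injective on $\mathrm{supp}(\hat f)$ with probability at least $15/16$.

Each restriction $z\mapsto f(a+Gz)$ is a parity tree of depth at most $d$. Apply Proposition 1 to it, with $Q$ the set of all nonzero forms. There are $2^{O(d^2)}$ cells, and the cost is $O(d^32^d)$ queries. Do this for $a\in\{0,e_1,\dots,e_n\}$ and apply sign decoding. □

## 4 THE MAIN ALGORITHM

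The warm-up is slow because a generic subspace turns variables into arbitrary parities, which creates $2^{\Theta(d^2)}$ cells. We now use only subspaces that keep variables as variables.

For $\varphi:[n]\to[q]$ and $y\in\mathbb F_2^q$, let $y\circ\varphi\in\mathbb F_2^n$ have coordinates $y_{\varphi(i)}$. A *minor* of $f$ is a function
$$f_{\varphi,s}(y)=f(s+y\circ\varphi),\qquad s\in\mathbb F_2^n.$$
Restrictions of this form are used in local decoding (Bafna et al., 2020). A minor of a decision tree is a decision tree of no greater depth, and it has at most $3^q$ possible cells. So Algorithm 1 learns it in time $2^{O(q+d)}$.

The difficulty is that $q=O(d)$ classes must hold up to $2^d$ relevant variables, so many frequencies collide. We show that low-order derivatives along these subspaces resolve the collisions.

**Proposition 2.** *Fix $\varepsilon>0$. Let $f$ be a sum of $t\le2^d$ decision trees of depth at most $d$, with integer leaves in $[-2^d,2^d]$. Without querying $f$, one can choose $O_\varepsilon(t2^{\varepsilon d}(\log n)^{O(1)})$ minors on $q=O_\varepsilon(d)$ variables, and compute $\hat f$ from their truth tables in time $2^{O_\varepsilon(d)}\mathrm{poly}(n)$. For $t=1$ the procedure is deterministic. For general $t$ it succeeds with probability at least $0.99$.*

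The procedure is Algorithm 2. Its parameters $r,\Phi,\Sigma$ and the point set $\mathcal Z$ are defined in the analysis.

> **Algorithm 2: Recovery from Minors**
>
> 1. Learn $f_{\varphi,s}$ for all $\varphi\in\Phi$ and $s\in\Sigma$. This gives $f$ on $H+\Sigma$, where $H=\{y\circ\varphi:\ y\in\mathbb F_2^q,\ \varphi\in\Phi\}$.
> 2. For each $a\in H$, compute all nonzero $D_Sf(a)$ with $|S|\le3r$.
> 3. Let $\Gamma$ consist of the subsets of size at most $r$ of the sets $S$ found in line 2.
> 4. Let $\mathcal L$ consist of the sets of size at most $d$ all of whose subsets of size at most $r$ lie in $\Gamma$.
> 5. **Return** the polynomial with monomials in $\mathcal L$ that agrees with $f$ on $\mathcal Z$.

### 4.1 Analysis of Algorithm 2

There are three steps. A small shift set reveals all low-order derivatives at any point (Lemma 3). Any family of candidate monomials has a part that lives on $O_\varepsilon(d)$ variables (Lemma 4). Hence the points near $H$ determine $f$ (Lemma 5).

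**Setup.** Let $\rho\le1/6$ be a small constant depending on $\varepsilon$. If $d<1/\rho$, then Proposition 2 follows from Lemma 1, since a single query is a value of a minor. Otherwise set
$$r=\lceil\rho d\rceil,\qquad R=3r\le d,\qquad\kappa=2^{\lceil3d/r\rceil}=O_\rho(1).$$
Let $q$ be the least power of two with $q\ge\kappa^2r$. Then $q=O_\rho(d)$.

Apply (F3) with $\log_2q$ bits per variable, $j=2\log_2q$ and $\delta=q^{-2}$. This gives a family $\Phi$ of $\mathrm{poly}(q,\log n)$ maps $[n]\to[q]$, in which any two variables collide with probability at most $2/q$.

**Step 1: derivatives from few shifts.**

**Lemma 3.** *Let $0<\eta\le1/4$. There is a set $\Sigma\subseteq\mathbb F_2^n$ of size*
$$t\,(200d/R)^{O(R)}\,\big(d\log n\log(1/\eta)\big)^{O(1)}$$
*with the following property. For any $a$, all nonzero $D_Sf(a)$ with $|S|\le R$ can be listed from the values of $f$ on $a+\Sigma$, in time $\mathrm{poly}(n,2^d,\log(1/\eta))$. For $t=1$, the set is explicit and the list is always correct. For general $t$, the set is random and, for each $a$, the list is correct with probability at least $1-\eta$.*

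*Proof.* For $B\subseteq[n]$, let $f_B$ be the function $x\mapsto f(a+x)$ on the vectors $x\subseteq B$. By (1), its monomial coefficients are the values $D_Sf(a)$ for $S\subseteq B$. Put $k=t16^R$. Call a family $\mathcal B$ *good* if, for every $S$ with $|S|\le R$, some member contains $S$, and $f_B$ is $k$-sparse for more than half of the members $B\supseteq S$.

Suppose $\mathcal B$ is good. Let $\Sigma$ be the union over $B\in\mathcal B$ of the query sets of Lemma 1 on the variables in $B$. Run the recovery for each $B$ and expand each output in monomials. For every $S$ of size at most $R$ that occurs, take the majority of its coefficients over the members $B\supseteq S$. This is $D_Sf(a)$. If $S$ never occurs, then $D_Sf(a)=0$. We use Lemma 1(a) when $t=1$, and otherwise Lemma 1(b) with failure probability $\eta/(2|\mathcal B|)$.

It remains to construct $\mathcal B$ without knowing $f$ or $a$. Let $p$ be the largest power of two with $p\le R/(100d)$. Fix $S$ and one of the trees of $x\mapsto f(a+x)$. Call $X\subseteq[n]\setminus S$ *reachable* if some path from the root queries all of $X$ and takes the $0$-branch at every variable outside $S\cup X$. Such a set is determined by the values on $S$, the positions of $X$ along the path, and the values at those positions. So at most $2^R\binom dj2^j$ reachable sets have size $j$.

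Let $B\supseteq S$, and set the variables outside $B$ to $0$. On any surviving path from the root, the variables in $B\setminus S$ form a reachable set.

*The case $t=1$.* By (F3), with $\log_2(1/p)$ bits per variable, there is an explicit $\mathcal B$ of size $p^{-O(R)}(\log n)^{O(1)}$ such that $\Pr[X\subseteq B]\in[\frac12,\frac32]\,p^{|X|}$ whenever $|X|\le2R$. Given $B\supseteq S$, the probability that $B$ contains a reachable set of size $R$ is at most
$$3\cdot4^R\binom dRp^R\le3(4e/100)^R<\tfrac12.$$
If it contains none, then $f_B$ has depth less than $2R$ and is $16^R$-sparse. So $\mathcal B$ is good.

*General $t$.* Let $B$ contain each variable independently with probability $p$. For $B\supseteq S$, every frequency of $f_B$ is a subset of $S\cup X$, for some $X\subseteq B$ that is reachable in one of the trees. So, given $B\supseteq S$, the expected sparsity is at most
$$t\sum_j4^R\binom dj(4p)^j\le t\,4^Re^{R/25}<k/3.$$
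By Markov's inequality, $f_B$ is $k$-sparse with conditional probability at least $2/3$. Take $O(p^{-R}(R\log n+\log(1/\eta)))$ independent sets $B$. A Chernoff bound and a union bound over $S$ show that this family is good with probability at least $1-\eta/2$. □

**Step 2: confining the monomials.** For now define $\Gamma=\{S\in\Delta(f):|S|\le r\}$, and define $\mathcal L$ from it as in line 4. We will check that line 3 computes this $\Gamma$. Note that $\Delta(f)\subseteq\mathcal L$ and $|\Gamma|\le8^d\le\kappa^r$.

Let $\nu(S)$ be the number of members of $\Gamma$ that contain $S$. For $S\in\Gamma$, put
$$U(S)=\{i\in[n]:\ \nu(S\cup\{i\})\ge\nu(S)/\kappa\}\supseteq S.$$
Since $\sum_i\nu(S\cup\{i\})\le r\,\nu(S)$, we have $|U(S)|\le\kappa r$. The next argument is in the style of the container method (Kleitman & Winston, 1982; Saxton & Thomason, 2015).

**Lemma 4.** *For every nonempty $\mathcal L'\subseteq\mathcal L$ there is $S\in\Gamma$ such that some member of $\mathcal L'$ contains $S$, and every member of $\mathcal L'$ that contains $S$ is a subset of $U(S)$.*

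*Proof.* Start with $S=\emptyset$. While some $\alpha\in\mathcal L'$ contains $S$ and has an element $i\notin U(S)$, add $i$ to $S$. The new set is a subset of $\alpha\in\mathcal L$, so it lies in $\Gamma$ as long as its size is at most $r$. Each step divides $\nu(S)$ by more than $\kappa$. After $r$ steps we would have $1\le\nu(S)<|\Gamma|/\kappa^r\le1$. So the process stops earlier. □

Taking $\mathcal L'=\{\alpha\}$ shows that every $\alpha\in\mathcal L$ lies inside some $U(S)$. Hence $|\mathcal L|\le8^d2^{\kappa r}$, and $\mathcal L$ can be listed from $\Gamma$ in time $2^{O_\rho(d)}\mathrm{poly}(n)$.

**Step 3: the points near $H$ determine $f$.** Let
$$\mathcal Z=\{a+X:\ a\in H,\ |X|\le2r,\ X\subseteq U(S)\text{ for some }S\in\Gamma\}.$$

**Lemma 5.** *A nonzero polynomial $u$ with all monomials in $\mathcal L$ is nonzero at some point of $\mathcal Z$.*

*Proof.* Apply Lemma 4 to the monomials of $u$, obtaining $S$. For a random $\varphi\in\Phi$, the expected number of colliding pairs in $U(S)$ is at most $(\kappa r)^2/q\le r$. Fix $\varphi$ with at most $r$ such pairs. Let $Y$ consist of $S$ and one element of each pair. Then $Y\subseteq U(S)$, $|Y|\le2r$, and $\varphi$ is injective on $U(S)\setminus Y$.

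Substitute $x_i=z_i$ for $i\in Y$ and $x_i=y_{\varphi(i)}$ for $i\notin Y$. On Boolean inputs, $x^\beta$ becomes $z^{\beta\cap Y}y^{\varphi(\beta\setminus Y)}$. Take a monomial $\alpha\supseteq S$ of $u$, and suppose that a monomial $\beta$ of $u$ has the same image. Then $\beta\cap Y=\alpha\cap Y\supseteq S$, so both $\alpha$ and $\beta$ lie in $U(S)$. Injectivity gives $\beta=\alpha$.

So the substituted polynomial is nonzero, and it is nonzero at some Boolean $(z,y)$. The corresponding point $x$ differs from $y\circ\varphi\in H$ only inside $Y$. □

*Proof of Proposition 2.* Use Lemma 3 with $\eta=1/(100|\Phi|2^q)$. Then line 2 is correct for all $a\in H$, always if $t=1$ and with probability at least $0.99$ in general.

Every set produced in line 3 lies in $\Delta(f)$, by (1). Conversely, let $S\in\Delta(f)$ with $|S|\le r$. The function $D_Sf$ is nonzero, and its monomials lie in $\Delta(f)\subseteq\mathcal L$. By Lemma 5 it is nonzero at some $a+X$ with $a\in H$ and $|X|\le2r$. By (1), $D_{S\cup X'}f(a)\ne0$ for some $X'\subseteq X$. Since $|S\cup X'|\le3r$, line 3 produces $S$. So $\Gamma$ and $\mathcal L$ are computed correctly.

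Equation (1) gives the values of $f$ on $\mathcal Z$ from the derivatives in line 2. The linear system in line 5 has $f$ as a solution, and Lemma 5 shows that there is no other. The system has size $2^{O_\rho(d)}(\log n)^{O(1)}$. We solve it and convert the solution to the Fourier basis.

The number of minors is $|\Phi||\Sigma|$. Since $R\le6\rho d$, we have $(200d/R)^{O(R)}=2^{O(\rho\log(1/\rho))d}$. Choose $\rho$ so that this is at most $2^{\varepsilon d/2}$. The remaining factors polynomial in $d$ are $O_\varepsilon(2^{\varepsilon d/2})$. □

Using Algorithm 1 in line 1 gives Theorem 1 up to the power of $\log n$.

**Corollary 1.** *For fixed $\varepsilon>0$, a Boolean decision tree of depth at most $d$ can be recovered deterministically from $O_\varepsilon(2^{(1+\varepsilon)d}(\log n)^{O(1)})$ queries in time $2^{O_\varepsilon(d)}\mathrm{poly}(n)$.*

### 4.2 Learning the Minors of a Forest

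Lemma 2 does not apply to forests, whose trees have different roots. Instead we learn the forest approximately and round twice, first the values and then the Fourier coefficients. The remaining error is sparse enough for (F1).

**Proposition 3.** *Let $g$ be a sum of $t$ decision trees of depth at most $d$ on $\mathbb F_2^q$, with integer leaves in $[-M,M]$, and put $W=tM$. Then $g$ can be recovered with probability at least $0.6$ from $O(q^3W2^{3d/2}\log(4W))$ non-adaptive queries, in time $\mathrm{poly}(2^q,2^d,W)$.*

*Proof.* Say that a function has *load* at most $W$ if it can be written as $\sum_Ac_A1_A$, over subcubes $A$ of codimension at most $d$, with $\sum_A|c_A|1_A(y)\le W$ for all $y$. The leaves of the forest show that $g$ has load at most $W$.

Query $N=\lceil W2^{3d/2}\rceil$ independent uniform points. By linear programming, find $\tilde g$ of load at most $W$ that agrees with $g$ on them. Then $u=g-\tilde g$ has load at most $2W$ and vanishes on the sample.

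*A tail bound for $u$.* We use Maurey's sampling argument, as in the margin bounds of Schapire et al. (1998). Let $\lambda\in[\frac12,2W]$ be a power of two, and put $\tau=\lambda^2/(200Wq)$. Round each coefficient $c_A$ of $u$ to an adjacent multiple of $\tau$, independently and without bias.

At a fixed point, the error is a sum of independent centered terms bounded by $\tau$, with total variance at most $2W\tau$. By Bernstein's inequality, its absolute value reaches $\lambda/3$ with probability at most $2\exp(-\lambda^2/(40W\tau))=2e^{-5q}$. Averaging the load over $y$ gives $\sum_A|c_A|\le2W2^d$, and rounding preserves this sum in expectation.

A union bound over the points and Markov's inequality now show that some outcome $u'$ has $\|u-u'\|_\infty<\lambda/3$ and is a sum of at most
$$m_\lambda=4W2^d/\tau=800\,qW^22^d/\lambda^2$$
functions of the form $\pm\tau1_A$.

There are $e^{O(qm_\lambda)}$ such sums, and this collection does not depend on the sample. So, except with probability $e^{-qm_\lambda}$, every set $\{|u'|>\lambda/2\}$ from the collection that misses the sample has measure $O(qm_\lambda/N)$. For our $u'$, this set misses the sample and contains $\{|u|\ge\lambda\}$. The numbers $m_\lambda$ form a geometric sequence with all terms at least $200$. Thus, with probability at least $0.99$, for all $\lambda$ at once,
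$$\Pr_y\big[|u(y)|\ge\lambda\big]=O\Big(\frac{q^2W^22^d}{\lambda^2N}\Big).$$

*Rounding the values.* Let $h$ be $\tilde g$ rounded to the nearest integer. Since $g$ is integer-valued, $h=g$ wherever $|u|<\frac12$, and $|g-h|\le2|u|$ elsewhere. Summing the tail bound over $\lambda$ gives
$$\mathbb E\,(g-h)^2=O\big(q^2W^22^d\log(4W)/N\big).$$

*Rounding the spectrum.* Obtain $h'$ by rounding each Fourier coefficient of $h$ to the nearest multiple of $2^{-d}$. The coefficients of $g$ are such multiples, so $\widehat{h'}(\alpha)\ne\hat g(\alpha)$ only if $|\hat h(\alpha)-\hat g(\alpha)|\ge2^{-d-1}$. By Parseval's identity, $g-h'$ has sparsity at most
$$4^{d+1}\,\mathbb E\,(g-h)^2=O\big(q^2W2^{3d/2}\log(4W)\big).$$
Recover $g-h'$ by (F1), with this sparsity bound and fresh randomness. The query points do not depend on $h'$, so the whole procedure is non-adaptive. It succeeds with probability at least $0.99\cdot\frac23>0.6$. □

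## APPENDIX

## A REMAINING PARTS OF THE PROOFS OF THEOREMS 1 AND 2

In both proofs we hash the variables, learn the resulting minor, and then identify the relevant variables. This follows the plan of Bshouty & Haddad-Zaknoon (2019).

**Proof of Theorem 1.** We may assume $\varepsilon\le1$. We maintain a set $J$ of relevant variables, initially empty.

A *probe* with a map $\psi:[n]\to[m]$ puts each variable of $J$ in its own class and groups the other variables by $\psi$. It then learns the resulting minor $g$, with shift $0$, by Corollary 1. We will always have $m=2^{O_\varepsilon(d)}$, so a probe costs $2^{(1+\varepsilon)d}\mathrm{poly}(d)$ queries.

Call a class outside $J$ *live* if $g$ depends on it. For a live class $c$, take a monomial $\alpha$ of $g$ that is minimal among those containing $c$. Then $g(\alpha)\ne g(\alpha\setminus\{c\})$. This gives two inputs of $f$ that have different values and differ only inside the class. Binary search finds a new relevant variable there with $\lceil\log_2n\rceil$ queries. All such searches together cost $O(2^d\log n)$.

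For each relevant variable $i$, fix $x$ with $f(x)\ne f(x+e_i)$. Let $V_i$ be the set of at most $2d$ variables on the paths of these two inputs. If $i\notin J$ and $\psi$ is injective on $V_i$, then the class of $i$ is live. Indeed, we can assign the classes so as to match $x$ on $V_i$, and flipping the class of $i$ then changes $f$.

*Case 1: $\log_2n>2^d$.* One can construct in polynomial time a family $\Psi$ of $\mathrm{poly}(d)\log n$ maps, with $m=\mathrm{poly}(d)$, in which any two variables collide with probability at most $1/(4d^2)$. The maps are the coordinates of a code on the Gilbert–Varshamov bound (Porat & Rothschild, 2011). Each $V_i$ has fewer than $2d^2$ pairs, so some $\psi\in\Psi$ is injective on it.

For each $\psi$ in turn, probe and enlarge $J$ until no class is live. A relevant variable $i$ that was never found would have had a live class in the last probe with a map injective on $V_i$. So all relevant variables are found. The number of probes is at most $|\Psi|+2^d\le\mathrm{poly}(d)\log n$.

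*Case 2: $\log_2n\le2^d$.* Put $\eta=1/(10d^2)$. The explicit expanders of Guruswami et al. (2009), with their parameter $\alpha$ set to $1/\varepsilon$, give a family $\Psi$ with
$$|\Psi|=O_\varepsilon\big((d\log n/\eta)^{1+\varepsilon}\big)\le\mathrm{poly}(d)\,2^{\varepsilon d}\log n,\qquad m\le|\Psi|^2\,2^{(1+1/\varepsilon)d}.$$
It satisfies $\mathbb E_\psi|\psi(X)|\ge(1-\eta)|X|$ whenever $|X|\le2^d$. In particular, two variables collide with probability at most $2\eta$. So $\psi$ fails to be injective on a given $V_i$ with probability at most $4d^2\eta$.

Let $X$ be the set of relevant variables outside $J$. The number of live classes is at least $|\psi(X)|$ minus the number of $i\in X$ for which injectivity fails. Its expectation is at least $(1-\eta-4d^2\eta)|X|\ge|X|/2$. Probe with every $\psi$, choose one with the most live classes, and extract a variable from each of those classes. This at least halves $|X|$, so $d$ such passes find every relevant variable.

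In both cases, we finish by setting the variables outside $J$ to $0$ and applying Corollary 1. The total is $O_\varepsilon(\mathrm{poly}(d)\,2^{(1+2\varepsilon)d}\log n)$ queries and $2^{O_\varepsilon(d)}\mathrm{poly}(n)$ time. Replacing $\varepsilon$ by $\varepsilon/3$ proves the theorem. □

**Proof of Theorem 2.** Hash the variables uniformly into $m=100(t2^d)^2$ classes. With probability at least $0.99$, no two relevant variables collide. The resulting minor $g$ is then $f$ with its relevant variables renamed. The first round learns $g$. Put $W=tM$.

If $W>2^d$, use Lemma 1(b) with $k=t4^d$ and $\eta=0.01$. Here $\log m=O(\log W)$ and $2^{d/2}\log W=O(W)$, so the cost is $O(d\,tW2^{3d/2})$.

If $W\le2^d$, then $\log m=O(d)$, and Proposition 2 asks for $t2^{\varepsilon d}\mathrm{poly}(d)$ minors. Each is a forest with the same $t$, $d$ and $M$. Learn each by the majority of $O_\varepsilon(d)$ runs of Proposition 3, so that all are correct with probability at least $0.99$. All these queries are non-adaptive, and there are $tW2^{(3/2+\varepsilon)d}\mathrm{poly}(d)$ of them.

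In the second round, consider each of the fewer than $t2^d$ classes on which $g$ depends. As above, compute an input at which flipping the class changes $f$. For each bit position $j\le\lceil\log_2n\rceil$, flip only the variables $i$ of the class for which bit $j$ of $i-1$ is $1$, and query $f$. The class has exactly one relevant variable, so the answers give its index.

The total failure probability is at most $0.03$. Rescaling $\varepsilon$ proves the theorem. □

## B DISCUSSION

### B.1 The Dependence on $\varepsilon$

Our proof takes $\rho=\Theta(\varepsilon/\log(2/\varepsilon))$ and $q=2^{O(1/\rho)}d$. The running time $2^{O(q)}\mathrm{poly}(n)$ is therefore a polynomial of very large degree, and we make no claim of practicality.

If time is ignored, Proposition 1 applies directly with $q=n$. It gives deterministic algorithms with $O(d^22^d\log n)$ queries for decision trees and $O(d^2n2^d)$ for parity trees. For $n\ge2d$, both are within a factor $O(d^2)$ of the randomized lower bound.

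### B.2 Extensions

**Arbitrary leaf labels.** Theorem 1 also lets us learn a single tree with arbitrary labels, such as a regression tree. An explicit $(n,d)$-universal set of size $2^dd^{O(\log d)}\log n$ (Naor et al., 1995) reaches every leaf, and so reveals all labels. Number the labels with $d$ bits. Each bit is a Boolean tree of depth at most $d$, to which Theorem 1 applies.

**Open questions.** We have no lower bound matching the exponent $3/2$ in Theorem 2, and its proof needs integer leaves for both rounding steps. The true exponent for forests remains open, as does any improvement on $4^d$ for forests with arbitrary real leaves. We also do not know whether the query bound of Theorem 3 can be reached in time polynomial in $n$ and $2^d$.
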